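\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\ind}{\mathbb I}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{\bfseries TRACE Revisited: Short Consistency Proofs through Least Squares and a Uniform Evidence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns TRACE, the Bayesian procedure of Chen, Yang, Klinger, and You for selecting variables in a target regression with the help of coefficients fitted in other studies. We give short, self-contained proofs of its four consistency theorems, under the original assumptions and with the original rates. In growing dimension, we show that the total evidence for all incorrect configurations is negligible uniformly over the source weights. The weight rate, posterior consistency, and mean-field consistency then follow together from one chain of inequalities, with no preliminary analysis of the estimated weights. The argument also gives an explicit rate for the posterior error and leaves one eigenvalue assumption unused. In fixed dimension, every update of the algorithm is controlled by one lower bound and one trial vector for a penalized least-squares problem.
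\end{abstract}

\section{Introduction}

Coefficients reported by earlier studies can sharpen a new regression analysis, provided that the analyst can tell which of them still apply. \citet{chen2026} address this problem with Transfer Regression with Adaptive Credibility Estimation (TRACE). Their model averages the source coefficients with weights $\alpha$ in a simplex. Each predictor has one indicator for inclusion and another for borrowing from the average. The weights and a mean-field law for the indicators are fitted jointly.

\citet{chen2026} prove that the support, the transfer set, and the weights are all recovered. In fixed dimension their result covers each iterate of the algorithm. In growing dimension it covers every global maximizer $(q^*,\alpha^*)$ of the variational objective, and it is reached in three stages. They first derive a rate for $\alpha^*$. They then use that rate in a posterior-ratio analysis at the random point $\alpha^*$, and finally pass to $q^*$.

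We show that these stages can be replaced by a single estimate. Compare the incorrect configurations at an \emph{arbitrary} weight with the correct configuration at the \emph{true} weight. The sum of these ratios tends to zero uniformly over the simplex (Proposition~\ref{prop:key}). This statement involves neither $q^*$ nor $\alpha^*$, and it implies all three high-dimensional theorems in a few lines. Its proof has two parts. Very large models are removed by Markov's inequality. Every other model obeys one residual inequality, which charges separately for each kind of error and turns the sum over models into a product.

In both regimes we treat the collapsed residual as the minimum of a sum of squares, so no inverse matrix has to be expanded. Beyond linear algebra, we use only the chi-square moment generating function and the inequalities of Markov and Pinsker.

Section~\ref{sec:related} describes the earlier arguments on which we draw. Section~\ref{sec:method} recalls the procedure, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the Supplementary Material that follows.

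\section{Related Methods and Problems}
\label{sec:related}

The only earlier proofs of these theorems known to us are those of \citet{chen2026}. Their supplement was not available to us, so our comparison rests on the account in their main text. None of their results is used in our proofs.

\subsection{Posterior ratios and estimated hyperparameters}

The posterior-ratio method adopted by \citet{chen2026} is that of \citet{narisetty2014}. It divides the incorrect models into four classes and, when the variance is unknown, restricts the model size. \citet{zhang2024} prove selection consistency for a related transfer prior. We also sum posterior ratios, with a chi-square union bound of the kind used by \citet{chen2008}. Here, however, overfitting, underfitting, and both types of transfer error are covered by the same inequality, and the model size is unrestricted.

Three further devices are borrowed. Sets of small prior mass are discarded by a first-moment bound, as in \citet{ghosal2000}; see \citet{castillo2015} for dimension bounds in regression. Uniformity over a hyperparameter is obtained from a net, as in \citet{rousseau2017} and \citet{donnet2018}. Gaussian priors are written as extra observations, following \citet{theil1961}. We center those observations at the true coefficients, which gives all models a common reference fit with centered Gaussian error.

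\subsection{Variational optima and variational iterates}

A mean-field family contains the point masses, so it can follow a posterior that concentrates on one model. \citet{tang2025} use this fact for variable selection; see also \citet{wang2019}. We apply the comparison at both $\alpha^*$ and the true weight, so that it controls the weights as well.

For the iterates, we keep the induction over cycles of \citet{chen2026}, whose target-only predecessors are \citet{ormerod2017} and \citet{you2023}. Our contribution there is to obtain each step from the same two residual bounds. The initialization is handled by the comparison of clean and corrupted coordinates familiar from $\ell_1$ decoding \citep{candes2005}.

\section{Methodology}
\label{sec:method}

The model and algorithm in this section are those of \citet{chen2026}, in condensed notation.

\subsection{Model and priors}

The data are $X\in\mathbb R^{n\times p}$, $y\in\mathbb R^n$, and a matrix $B\in\mathbb R^{p\times K}$ of coefficients from $K$ sources of average sample size $n_s$. Here $p\ge2$ and the columns $X_j$ are nonzero. We write $B_j$ for the $j$th \emph{row} of $B$ and $[p]=\{1,\dots,p\}$. A set as subscript selects columns of $X$, rows of $B$, or entries of a vector. For $\alpha$ in the probability simplex $\Delta_K$, put
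\[
\mu=B\alpha,\qquad T_j=\frac{n_s\|X_j\|^2}{n\log p}.
\]
The indicators $z_j\sim\mathrm{Bernoulli}(\rho_z)$ and $c_j\sim\mathrm{Bernoulli}(\rho_c)$ and the variance $\sigma^2\sim\text{Inv-Gamma}(A_y,B_y)$ are independent. Given these, the $\beta_j$ are independent, with law $N(\mu_j,\sigma^2/T_j)$ if $c_j=1$ and $N(0,\sigma^2/\tau_0)$ if $c_j=0$. Finally, $y\sim N(X\diag(z)\beta,\sigma^2I)$. Throughout, $A_y$, $B_y$, and $\tau_0$ are fixed and positive.

\subsection{Collapsed variational approximation}

For $\omega,\gamma\in[0,1]^p$, let $W=\diag(\omega)$, $U=\{j:\omega_j>0\}$, and
\begin{gather*}
\tau_j=\gamma_jT_j+(1-\gamma_j)\tau_0,\qquad
g_j=\omega_jX_j^\top y+\gamma_jT_j\mu_j,\\
M=WX^\top XW+\diag\{\tau_j+\omega_j(1-\omega_j)\|X_j\|^2\}.
\end{gather*}
With $\nu=A_y+n/2$, define the following functions of $(\omega,\gamma,\alpha)$:
\begin{gather*}
D=\frac{\det M}{\prod_j\tau_j},\qquad
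R=y^\top y+\sum_{j\in U}\gamma_jT_j\mu_j^2-g_U^\top M_{U,U}^{-1}g_U,\\
G=-\tfrac12\log D-\nu\log(2B_y+R).
\end{gather*}
Our $R$ is the $\widetilde R$ of \citet{chen2026}. At a binary point $(\omega,\gamma)=(z,c)$, Gaussian integration gives
\begin{equation}
p(y\mid z,c,\alpha)=D^{-1/2}\int(2\pi\sigma^2)^{-n/2}e^{-R/(2\sigma^2)}\,d\Pi(\sigma^2)\ \propto\ e^G,
\label{eq:marginal}
\end{equation}
where $\Pi$ is the inverse-gamma prior. Write $\Prob_\alpha(\cdot\mid y)$ for the resulting posterior of $(z,c)$. For a law $q$ under which all $2p$ indicators are independent, the evidence lower bound is
\begin{equation}
\mathcal L(q,\alpha)=\mathbb E_q\log\frac{p(y\mid z,c,\alpha)p(z)p(c)}{q(z,c)}
=\log p(y\mid\alpha)-\KL\{q\,\|\,\Prob_\alpha(\cdot\mid y)\}.
\label{eq:elbo}
\end{equation}

\subsection{Estimation algorithm}

A cycle first updates $\omega$ and then, using the new $\omega$, updates $\gamma$:
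\begin{align}
\logit\omega_j^{\rm new}&=\logit\rho_z+G|_{\omega_j=1}-G|_{\omega_j=0},\label{eq:omega}\\
\logit\gamma_j^{\rm new}&=\logit\rho_c+G|_{\gamma_j=1}-G|_{\gamma_j=0}.\label{eq:gamma}
\end{align}
It ends by taking $\alpha^{\rm new}$ to be any minimizer of $R(\omega^{\rm new},\gamma^{\rm new},\cdot)$ on $\Delta_K$.

The first cycle is different. Starting from $\omega^{(0)}=1$ and $\gamma^{(0)}=0$, it computes $\omega^{(1)}$ by \eqref{eq:omega} and evaluates $\tilde\beta=M^{-1}g$ at $(\omega,\gamma)=(\omega^{(1)},0)$. It then chooses
\begin{equation}
\alpha^{(1)}\in\operatorname*{arg\,min}_{\alpha\in\Delta_K}\sum_j\omega_j^{(1)}\operatorname{Hub}_{\psi_n}(\tilde\beta_j-B_j\alpha),
\label{eq:huber}
\end{equation}
where $\operatorname{Hub}_\psi(x)$ equals $x^2/2$ for $|x|\le\psi$ and $\psi|x|-\psi^2/2$ otherwise. Last, it obtains $\gamma^{(1)}$ from \eqref{eq:gamma} at $(\omega^{(1)},0,\alpha^{(1)})$.

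\section{Theoretical Properties}
\label{sec:theory}

Suppose that $y=X\beta_0+\varepsilon$, where $\varepsilon\mid X\sim N(0,\sigma_0^2I)$ and $\sigma_0^2>0$. Let $B_0$, with rows $B_{0j}$, and $\alpha_0\in\Delta_K$ be the population source coefficients and weights. Set
\[
\cS_0=\{j:\beta_{0j}\ne0\},\quad
\cC_0=\{j\in\cS_0:B_{0j}\alpha_0=\beta_{0j}\},\quad
s=|\cS_0|,\quad m=|\cC_0|.
\]
We write $P_u$ for the orthogonal projection onto the span of the columns of $X_u$. Theorems~\ref{thm:fixed}--\ref{thm:vb} and their assumptions carry the same labels as in \citet{chen2026}.

\subsection{Fixed-dimensional consistency}

Here $p$, $K$, and the population parameters do not change with $n$. Let $M_B=\max_j\|B_{0j}\|$.

\paragraph{Assumption A.}
\begin{enumerate}
\item[(A1)] $X^\top X/n$ converges in probability to its mean, a fixed positive definite matrix.
\item[(A2)] $n_s\asymp n$.
\item[(A3)] $m\ge1$ and $\max_j\|B_j-B_{0j}\|=O_p(n_s^{-1/2})$. For some $\kappa_B>0$,
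\[
\sum_{j\in\cC_0}\{B_{0j}(\alpha-\alpha_0)\}^2\ge m\kappa_B^2\|\alpha-\alpha_0\|^2\quad(\alpha\in\Delta_K),
\qquad \frac{s-m}{s}<\frac{\kappa_B^2}{\kappa_B^2+M_B^2}.
\]
\item[(A4)] $\rho_z\lesssim n^{-1}$, $-\logit\rho_z=o(n)$, $\rho_c\asymp n_s^{-1/4}$, and $\psi_n\asymp n_s^{-1/2}$.
\end{enumerate}
The last inequality in (A3) is needed only for the initialization \eqref{eq:huber}.

\begin{theorem}
\label{thm:fixed}
Let Assumption~A hold and fix $t\ge1$. For some $c_\omega,c_\gamma>0$,
\begin{align*}
\omega_j^{(t)}&=\begin{cases}1-O_p(e^{-c_\omega n}),&j\in\cS_0,\\ O_p(n^{-1}),&j\notin\cS_0,\end{cases}
&
\gamma_j^{(t)}&=\begin{cases}1-O_p(n_s^{-1/4}),&j\in\cC_0,\\ O_p(e^{-c_\gamma n}),&j\in\cS_0\setminus\cC_0,\\ O_p(n_s^{-1/4}),&j\notin\cS_0,\end{cases}
\end{align*}
and $\|\alpha^{(t)}-\alpha_0\|=O_p(n_s^{-1/2})$.
\end{theorem}

In particular, thresholding at $1/2$ recovers $\cS_0$ and $\cC_0$ with probability tending to one. Section~\ref{app:fixed} contains the proof.

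\subsection{High-dimensional consistency}

\paragraph{Assumption B.} The constants below are positive and do not depend on $n$.
\begin{enumerate}
\item[(B1)] $p\to\infty$, $K$ is fixed, $n_s\asymp n$, and $s^2\log p=o(n_s)$.
\item[(B2)] $C_1\le\sigma_0^2\le C_2$. For a sufficiently large $C_\beta$ and all $j\in\cS_0$,
\[
C_\beta\,n^{-1}\log(p\vee\sqrt n)\le\beta_{0j}^2\le M_\beta^2.
\]
\item[(B3)] $C_3n\le\|X_j\|^2\le C_4n$ for all $j$, and $\lambda_{\max}(X_{\cS_0}^\top X_{\cS_0})\le C_4n$. For a sufficiently large $K_0$,
\[
X_{\cS_0}^\top(I-P_u)X_{\cS_0}\succeq C_5nI
\quad\text{whenever } u\subseteq\cS_0^c,\ |u|\le K_0s.
\]
\item[(B4)] $m\ge1$, $\max_j\|B_{0j}\|\le M_B$, and $|B_{0j}\alpha_0-\beta_{0j}|\ge C_b$ for $j\in\cS_0\setminus\cC_0$. Every $m$-element set $H\subseteq\cS_0$ satisfies
\begin{equation}
\sum_{j\in H}(\beta_{0j}-B_{0j}\alpha)^2\ge m\kappa_B^2\|\alpha-\alpha_0\|^2\qquad(\alpha\in\Delta_K).
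\label{eq:ident}
\end{equation}
The matrix $B$ is independent of $(X,y)$, and both $\max_j\|B_j-B_{0j}\|^2$ and $\|(B-B_0)_{\cC_0}\alpha_0\|^2$ are $O_p(n_s^{-1}\log p)$.
\item[(B5)] $\rho_z^{-1}=p(p^{3/2}\vee\sqrt n)$ and $C_6\le\rho_c\le C_7<1$.
\end{enumerate}
Our proof works for any $K_0\ge4K+7$. It does not use the bound on $\lambda_{\max}$ in (B3).

The likelihood \eqref{eq:marginal} depends on $(z,c)$ only through the \emph{state} $(\cS,\cC)$, where $\cS=\{j:z_j=1\}$ and $\cC=\{j:z_j=c_j=1\}$. Define the evidence for a state as its prior probability times its likelihood,
\[
w_\alpha(\cS,\cC)=\rho_z^{|\cS|}(1-\rho_z)^{p-|\cS|}\rho_c^{|\cC|}(1-\rho_c)^{|\cS\setminus\cC|}\,p(y\mid z,c,\alpha),
\]
and put $w_0=w_{\alpha_0}(\cS_0,\cC_0)$.

\begin{proposition}
\label{prop:key}
If Assumption~B holds, then
\[
\delta_n:=\sup_{\alpha\in\Delta_K}\ \sum_{(\cS,\cC)\ne(\cS_0,\cC_0)}\frac{w_\alpha(\cS,\cC)}{w_0}
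=O_p\Bigl(p^{-1/10}+s\sqrt{\tfrac{\log p}{n}}\Bigr)=o_p(1).
\]
\end{proposition}

Thus no choice of weights makes the incorrect states competitive. Now let $(q^*,\alpha^*)$ be any global maximizer of \eqref{eq:elbo}; one exists by continuity and compactness. Write $\omega_j^*=q^*(z_j=1)$ and $\gamma_j^*=q^*(c_j=1)$.

\begin{theorem}
\label{thm:alpha}
If Assumption~B holds, then $\|\alpha^*-\alpha_0\|=O_p\bigl(\sqrt{\log p/(mn_s)}\bigr)$.
\end{theorem}

\begin{theorem}
\label{thm:post}
If Assumption~B holds, then $\Prob_{\alpha^*}(\cS=\cS_0,\cC=\cC_0\mid y)\to1$ in probability.
\end{theorem}

\begin{theorem}
\label{thm:vb}
If Assumption~B holds, then $q^*(\cS=\cS_0,\cC=\cC_0)\to1$ in probability. In particular, each of
\[
\max_{j\in\cS_0}(1-\omega_j^*),\qquad \max_{j\notin\cS_0}\omega_j^*,\qquad
\max_{j\in\cC_0}(1-\gamma_j^*),\qquad \max_{j\in\cS_0\setminus\cC_0}\gamma_j^*
\]
is $o_p(1)$, an empty maximum being zero.
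\end{theorem}

Section~\ref{app:high} proves the proposition and the three theorems. It also shows that the posterior probability in Theorem~\ref{thm:post} is at least $1-\delta_n$.

\section{Conclusion}
\label{sec:conclusion}

We have derived the four consistency theorems for TRACE from the least-squares form of its residual and a one-coordinate determinant identity. In growing dimension, selection can be settled before anything is known about the fitted weights, and the weight rate then follows from the same inequality. As in \citet{chen2026}, the high-dimensional statements concern global maximizers of the exact objective. They do not describe the approximate iterates when $p$ grows.

\appendix
\section*{Supplementary Material}

The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They do not depend on $n$, on the state, on $\alpha$, or on $C_\beta$. We abbreviate ``with probability tending to one'' to w.h.p.

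\section{Residuals and Determinants}

Expanding the squares shows that $R=\min_bF(b)$, where
\begin{equation}
F(b)=\|y-XWb\|^2+\sum_{j\in U}\Bigl\{\omega_j(1-\omega_j)\|X_j\|^2b_j^2+\gamma_jT_j(b_j-\mu_j)^2+(1-\gamma_j)\tau_0b_j^2\Bigr\},
\label{eq:F}
\end{equation}
and that the minimum is attained at $b_U=M_{U,U}^{-1}g_U$. For a state, this reads
\begin{equation}
R=\min_{\operatorname{supp}b\subseteq\cS}\Bigl\{\|y-Xb\|^2+\sum_{j\in\cC}T_j(b_j-\mu_j)^2+\tau_0\sum_{j\notin\cC}b_j^2\Bigr\}.
\label{eq:Rstate}
\end{equation}

\begin{lemma}
\label{lem:det}
For $j\in U$ we have $D=D|_{\omega_j=0}\,(1+a_j/\tau_j)$, where neither $D|_{\omega_j=0}$ nor $a_j$ depends on $\gamma_j$, and
\[
\omega_j^2\,\lambda_{\min}(X_U^\top X_U)\le a_j\le\omega_j\|X_j\|^2.
\]
Consequently,
\begin{equation}
\frac{D|_{\gamma_j=0}}{D|_{\gamma_j=1}}=\frac{1+a_j/\tau_0}{1+a_j/T_j}.
\label{eq:switch}
\end{equation}
\end{lemma}

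\begin{proof}
The submatrix $M_{-j,-j}$ involves neither $\omega_j$ nor $\gamma_j$. Write its Schur complement as $\tau_j+a_j=\min\{b^\top Mb:b_j=1\}$. Then $a_j$ is free of $\gamma_j$ and vanishes when $\omega_j=0$, which gives the factorization. The coordinate vector $b=e_j$ gives the upper bound. The inequality $b^\top Mb\ge\tau_j+\|XWb\|^2$ gives the lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}

\subsection{Two residual bounds}

By (A1) and (A2), w.h.p.\ all eigenvalues of $X^\top X$ and all $T_j$ lie in $[\kappa n,Cn]$. We work on this event and study the excess $E=R-\|\varepsilon\|^2$. Let $b$ minimize \eqref{eq:F}. We have $\|\varepsilon-Xh\|^2\ge\|\varepsilon\|^2-2\|P_{[p]}\varepsilon\|^2+\frac12\|Xh\|^2$ for every $h$, and
\[
(\omega_j\mu_j-\beta_{0j})^2\le2(\omega_jb_j-\beta_{0j})^2+2\omega_j^2(b_j-\mu_j)^2.
\]
Hence, for every triple $(\omega,\gamma,\alpha)$,
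\begin{equation}
E\ge\kappa n\Bigl\{\|Wb-\beta_0\|^2+\sum_j\gamma_j(\omega_j\mu_j-\beta_{0j})^2\Bigr\}-2\|P_{[p]}\varepsilon\|^2,
\label{eq:lower}
\end{equation}
and the last term is $O_p(1)$.

Let $z_0$ be the indicator vector of $\cS_0$. Call a random triple \emph{regular} if
\[
\|\omega-z_0\|=O_p(n^{-1})\quad\text{and}\quad\sum_{j\in\cS_0}\gamma_j(\mu_j-\beta_{0j})^2=O_p(n^{-1}).
\]
For such a triple, insert in \eqref{eq:F} the vector $b$ equal to $\beta_0$ on $\cS_0$ and to $\mu$ elsewhere. Every penalty is $O_p(1)$ and $\|X(Wb-\beta_0)\|=O_p(n^{-1/2})$. Together with \eqref{eq:lower}, this shows that \emph{a regular triple has $E=O_p(1)$}.

Suppose that one triple has $E=O_p(1)$ and another has excess $E'$. Since $\|\varepsilon\|^2/n\to\sigma_0^2$ in probability, their residuals satisfy
\begin{equation}
\nu\log\frac{2B_y+R'}{2B_y+R}\quad
\begin{cases}
\ge-O_p(1)&\text{always, by \eqref{eq:lower}},\\
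=O_p(1)&\text{if }E'=O_p(1),\\
\ge\kappa'n\ \text{w.h.p.}&\text{if }E'\ge\kappa n\ \text{w.h.p.},
\end{cases}
\label{eq:compare}
\end{equation}
for a constant $\kappa'>0$.

\subsection{The updates}

\paragraph{Inclusion.}
Apply \eqref{eq:omega} to the starting triple or to a regular one. Setting $\omega_j=z_{0j}$ gives $E=O_p(1)$: in the first case use $b=\beta_0$ in \eqref{eq:F}, and in the second case regularity is preserved. By Lemma~\ref{lem:det}, $1\le D|_{\omega_j=1}/D|_{\omega_j=0}\le Cn$.

If $j\notin\cS_0$, then \eqref{eq:compare} gives $\logit\omega_j^{\rm new}\le\logit\rho_z+O_p(1)$, so $\omega_j^{\rm new}=O_p(n^{-1})$. If $j\in\cS_0$, then setting $\omega_j=0$ forces $\|Wb-\beta_0\|\ge|\beta_{0j}|$. By \eqref{eq:lower}, \eqref{eq:compare}, and (A4), w.h.p.\ $\logit\omega_j^{\rm new}\ge\kappa n-o(n)$. Thus $\omega^{\rm new}$ has the rates of the theorem.

\paragraph{Initial weights.}
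The preceding step makes $(\omega^{(1)},0,\alpha_0)$ regular, and $\tilde\beta$ minimizes its $F$. So \eqref{eq:lower} gives $\|W\tilde\beta-\beta_0\|=O_p(n^{-1/2})$. Since $\operatorname{Hub}_\psi(x)/\psi$ is within $\psi/2$ of $|x|$, the objective in \eqref{eq:huber}, divided by $\psi_n$, equals
\[
\|W\tilde\beta-WB\alpha\|_1+O(\psi_n)=\Phi(\alpha)+O_p(n^{-1/2}),
\qquad \Phi(\alpha)=\sum_{j\in\cS_0}|\beta_{0j}-B_{0j}\alpha|,
\]
uniformly on $\Delta_K$. Put $d=\alpha-\alpha_0$. Using $|B_{0j}d|\le M_B\|d\|$ and (A3),
\[
\Phi(\alpha)-\Phi(\alpha_0)\ge\sum_{j\in\cC_0}|B_{0j}d|-\sum_{j\in\cS_0\setminus\cC_0}|B_{0j}d|
\ge\Bigl\{\frac{m\kappa_B^2}{M_B}-(s-m)M_B\Bigr\}\|d\|.
\]
The last inequality in (A3) says that the constant in braces is positive. Hence $\|\alpha^{(1)}-\alpha_0\|=O_p(n^{-1/2})$.

\paragraph{Transfer.}
Apply \eqref{eq:gamma} to a regular triple with $\omega\in(0,1)^p$ and $\|\alpha-\alpha_0\|=O_p(n^{-1/2})$. Lemma~\ref{lem:det} gives $a_j\asymp n$ w.h.p.\ for $j\in\cS_0$, and $a_j=O_p(1)$ otherwise. By \eqref{eq:switch} and (A4), the prior and determinant terms together contribute
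\[
\tfrac14\log n+O_p(1)\quad(j\in\cS_0),\qquad -\tfrac14\log n+O_p(1)\quad(j\notin\cS_0).
\]
If $j\in\cC_0$ or $j\notin\cS_0$, both values of $\gamma_j$ leave the triple regular, so the residual term is $O_p(1)$. If $j\in\cS_0\setminus\cC_0$, then $\gamma_j=0$ leaves it regular. On the other hand, $\gamma_j=1$ gives $E\ge\kappa n$ w.h.p.\ by \eqref{eq:lower}, because $\omega_j\mu_j-\beta_{0j}$ has a nonzero limit. The residual term is then at most $-\kappa'n$ w.h.p. Thus $\gamma^{\rm new}$ has the rates of the theorem.

\paragraph{Later weights.}
If $\omega$ and $\gamma$ have the stated rates, then $(\omega,\gamma,\alpha_0)$ is regular. The minimizer $\alpha^{\rm new}$ therefore has $E\le O_p(1)$. By \eqref{eq:lower} and the bound on $B-B_0$, we get $B_{0j}(\alpha^{\rm new}-\alpha_0)=O_p(n^{-1/2})$ for $j\in\cC_0$. Now (A3) gives $\|\alpha^{\rm new}-\alpha_0\|=O_p(n^{-1/2})$.

\medskip
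A triple is regular whenever $\omega$ and $\alpha$ have the stated rates and $\gamma$ either has them or is zero. Each update thus supplies the hypothesis of the next, and induction on $t$ proves the theorem. \qed

\section{Proofs of Proposition~\ref{prop:key} and Theorems~\ref{thm:alpha}--\ref{thm:vb}}
\label{app:high}

\subsection{Notation and a Gaussian bound}

Put $\ell=\log(p\vee\sqrt n)$ and $\lambda=n/\log p$. Assumption~B gives
\[
T_j\asymp\lambda=o(n),\quad 1\le s=o(\sqrt\lambda),\quad s\ell=o(n),\quad
e^{-2.5\ell}\le\rho_z\le p^{-2.5},\quad p\rho_z\le e^{-\ell}.
\]
Expectations and Gaussian bounds are taken conditionally on $(X,B)$, which leaves the law of $\varepsilon$ unchanged. We describe a state by
\[
u=\cS\setminus\cS_0,\qquad v=\cS_0\setminus\cS,\qquad H=\cC\cap\cS_0,\qquad J=H\mathbin{\triangle}\cC_0.
\]
Thus $u$, $v$, and $J$ record false inclusions, omissions, and transfer errors. The error in the transferred means is the vector $x\in\mathbb R^{\cS_0}$ with entries
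\[
x_j=\sqrt{T_j}\,(\mu_j-\beta_{0j})\,\ind(j\in H).
\]
Let $x_0$, $R_0$, and $D_0$ refer to the true state at $\alpha_0$. By (B4), $\|x_0\|=O_p(1)$. In \eqref{eq:Rstate}, dropping the penalties and taking $b=\beta_0$ give, respectively,
\[
\|(I-P_{\cS_0})\varepsilon\|^2\le R_0\le\|\varepsilon\|^2+\|x_0\|^2+\tau_0M_\beta^2s.
\]
Therefore
\begin{equation}
R_0=\|\varepsilon\|^2+O_p(s)=n\sigma_0^2\{1+o_p(1)\}.
\label{eq:R0}
\end{equation}

\begin{lemma}
\label{lem:gauss}
Let $\xi$ be centered Gaussian with covariance at most $\varsigma^2I$. For sets $A\subseteq[p]$, let $\Pi_A$ be nonrandom orthogonal projections of rank at most $|A|+K$. With probability $1-O(p^{-1/20})$,
\[
\|\Pi_A\xi\|^2\le2.2\,\varsigma^2(|A|\vee1)\log p\quad\text{for all }A.
\]
\end{lemma}

\begin{proof}
The chi-square moment generating function gives $\mathbb E\exp\{\frac{21}{44}\|\Pi_A\xi\|^2/\varsigma^2\}\le22^{(|A|+K)/2}$. So the bound for $A$ fails with probability at most $22^{(|A|+K)/2}p^{-1.05(|A|\vee1)}$. These numbers sum to at most $22^{K/2}\{p^{-1.05}+(1+\sqrt{22}\,p^{-1.05})^p-1\}$.
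\end{proof}

\subsection{States with many false inclusions}

Let $Z_1(\alpha)$ be the total evidence for the states with $|u|>K_0s$, and let $f_0$ be the $N(X\beta_0,\sigma_0^2I)$ density at $y$. A likelihood ratio has mean one. Hence, for fixed $\alpha$, the mean of $Z_1(\alpha)/f_0$ is the prior probability of these states, which is at most $(p\rho_z)^{K_0s}\le e^{-K_0s\ell}$.

By \eqref{eq:Rstate} and the triangle inequality, $\sqrt{2B_y+R}$ is Lipschitz in $\alpha$ with constant $(\sum_jT_j\|B_j\|^2)^{1/2}$, which is at most $C\sqrt{np}$ w.h.p. It is also at least $\sqrt{2B_y}$. So every $\log w_\alpha(\cS,\cC)$ is Lipschitz with constant $Cn\sqrt{np}\le Ce^{3.5\ell}$. Take an $e^{-4\ell}$-net of $\Delta_K$ with at most $Ce^{4K\ell}$ points. W.h.p., $\sup_\alpha Z_1(\alpha)$ is at most twice the sum of $Z_1$ over the net. Markov's inequality now gives
\[
\sup_\alpha Z_1(\alpha)/f_0=O_p(e^{4K\ell-K_0s\ell}).
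\]

To bound $w_0$ from below, restrict the integral in \eqref{eq:marginal} to $[\sigma_0^2,(1+1/n)\sigma_0^2]$, which has prior mass at least $\kappa/n$. The true state has prior probability at least $(\kappa\rho_z)^s$, and $D_0\le(Cn)^s$ by Lemma~\ref{lem:det}. With \eqref{eq:R0}, w.h.p.
\[
\frac{w_0}{f_0}\ge\frac\kappa n\Bigl(\frac{\kappa\rho_z}{\sqrt n}\Bigr)^s\exp\Bigl(-\frac{R_0-\|\varepsilon\|^2}{2\sigma_0^2}\Bigr)
\ge e^{-5.5s\ell-O_p(s)}\ge e^{-6s\ell}.
\]
For $K_0\ge4K+7$, it follows that
\begin{equation}
\sup_\alpha Z_1(\alpha)/w_0=O_p(e^{-\ell})=O_p(p^{-1}).
\label{eq:large}
\end{equation}

\subsection{One residual inequality for all other states}

The error $O_p(s)$ in \eqref{eq:R0} is too large for comparing nearby states. We cancel it by measuring $R$ and $R_0$ from the same reference fit.

\begin{lemma}
\label{lem:residual}
There is a nonnegative $\zeta=O_p(1)$ such that, w.h.p., for all $\alpha\in\Delta_K$ and all states with $|u|\le K_0s$,
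\begin{equation}
R-R_0\ge12\sigma_0^2|v|\ell+\tfrac12\|x\|^2-2.75\,\sigma_0^2|u|\log p-C|J|-\zeta.
\label{eq:master}
\end{equation}
\end{lemma}

\begin{proof}
\emph{The reference fit.} Form $\tilde X$ by appending the rows $\sqrt{T_j}\,e_j^\top$, $j\in\cC_0$, to $X$, and form $\tilde\varepsilon$ by appending $m$ zeros to $\varepsilon$. Let $\bar b$ minimize
\[
Q(b)=\|y-Xb\|^2+\sum_{j\in\cC_0}T_j(b_j-\beta_{0j})^2=\|\tilde\varepsilon-\tilde X(b-\beta_0)\|^2
\]
over vectors supported on $\cS_0$, and put $\bar R=Q(\bar b)+\tau_0\|\bar b_{\cS_0\setminus\cC_0}\|^2$. The least-squares error $(\bar b-\beta_0)_{\cS_0}$ is centered Gaussian, with covariance at most $\sigma_0^2(\tilde X_{\cS_0}^\top\tilde X_{\cS_0})^{-1}\preceq(C/n)I$. Hence $\bar r=\{\sqrt{T_j}(\bar b_j-\beta_{0j})\}_{j\in\cS_0}$ has covariance at most $(C/\log p)I$.

For $J\subseteq\cS_0$, let $\Pi_J$ project $\mathbb R^{\cS_0}$ onto the span of the $e_j$, $j\in J$, and the $K$ vectors $\{\sqrt{T_j}(B_{jk}-\beta_{0j})\ind(j\in\cC_0)\}_{j\in\cS_0}$, $k=1,\dots,K$. Since $\sum_k\alpha_k=1$ and $H$ agrees with $\cC_0$ outside $J$, this span contains $x$ \emph{for every} $\alpha$. By Lemma~\ref{lem:gauss}, w.h.p.
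\begin{equation}
\|\Pi_J\bar r\|^2\le C(1+|J|)\quad\text{for all }J\subseteq\cS_0.
\label{eq:rbar}
\end{equation}
Taking $J=\{j\}$ gives $(\bar b_j-\beta_{0j})^2\le Cn^{-1}\log p$. For large $C_\beta$, (B2) then yields
\begin{equation}
C_\beta\ell/(4n)\le\bar b_j^2\le4M_\beta^2\qquad(j\in\cS_0).
\label{eq:bbar}
\end{equation}
Inserting $\bar b$ in \eqref{eq:Rstate} for the true state, and using \eqref{eq:rbar} with $J=\varnothing$, gives
\begin{equation}
R_0\le\bar R-2\bar r^\top x_0+\|x_0\|^2=\bar R+O_p(1).
\label{eq:upper}
\end{equation}

\emph{The lower bound.} Let $b$ attain \eqref{eq:Rstate} for the given state and weight. Put $h=(b-\bar b)_{\cS_0}$ and $r=\{\sqrt{T_j}(b_j-\beta_{0j})\}_{j\in\cS_0}$. Dropping the penalties on $u$ leaves three terms:
\begin{equation}
R\ge Q(b)+\bigl\{\|r_H\|^2-\|r_{\cC_0}\|^2-2r^\top x+\|x\|^2\bigr\}+\tau_0\|b_{\cS_0\setminus H}\|^2.
\label{eq:three}
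\end{equation}

For the first term, let $\tilde P_A$ project onto the span of the columns of $\tilde X_A$. Set $f=\tilde X(b-\bar b)$ and $\xi_u=(\tilde P_{\cS_0\cup u}-\tilde P_{\cS_0})\tilde\varepsilon$. Lemma~\ref{lem:gauss} gives $\|\xi_u\|^2\le2.2\sigma_0^2|u|\log p$ for all $u$ w.h.p., since $\xi_\varnothing=0$. Also $\|f\|^2\ge\|(I-P_u)X_{\cS_0}h\|^2\ge C_5n\|h\|^2$ by (B3). The residual at $\bar b$ is $(I-\tilde P_{\cS_0})\tilde\varepsilon$, and $f$ lies in the range of $\tilde P_{\cS_0\cup u}$. Thus
\[
Q(b)-Q(\bar b)=\|f\|^2-2f^\top\xi_u\ge\tfrac15\|f\|^2-\tfrac54\|\xi_u\|^2
\ge\tfrac15C_5n\|h\|^2-2.75\,\sigma_0^2|u|\log p.
\]

For the second term, use $\|r_{\cC_0}\|^2-\|r_H\|^2\le\|r_J\|^2\le\|\Pi_Jr\|^2$ and $r^\top x=(\Pi_Jr)^\top x$. By \eqref{eq:rbar} and $\|r-\bar r\|^2\le C\lambda\|h\|^2$, the term is at least
\[
\tfrac12\|x\|^2-3\|\Pi_Jr\|^2\ge\tfrac12\|x\|^2-C(1+|J|)-C\lambda\|h\|^2.
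\]

For the third term, \eqref{eq:bbar} gives
\[
\|b_{\cS_0\setminus H}\|^2\ge\|\bar b_{\cS_0\setminus H}\|^2-2\|\bar b\|\,\|h\|
\ge\|\bar b_{\cS_0\setminus\cC_0}\|^2-C|J|-1-Cs\|h\|^2.
\]

Since $\lambda+s=o(n)$, substitution in \eqref{eq:three} shows that, for large $n$,
\[
R\ge\bar R+\tfrac16C_5n\|h\|^2+\tfrac12\|x\|^2-2.75\,\sigma_0^2|u|\log p-C(1+|J|).
\]
Finally, $h_j=-\bar b_j$ for $j\in v$, so $n\|h\|^2\ge C_\beta|v|\ell/4$ by \eqref{eq:bbar}. Take $C_\beta\ge288C_2/C_5$ and subtract \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

By \eqref{eq:large}, only states with $|u|\le K_0s$ remain. The bounds below hold w.h.p., simultaneously for all these states and all $\alpha$.

\paragraph{Coordinates fitted by a given weight.}
Let $\eta=\frac12C_b\min\{1,\kappa_B/(2M_B)\}$ and
\[
\cN=\cN(\alpha)=\{j\in\cS_0:|\beta_{0j}-B_{0j}\alpha|\le\eta\}.
\]
We claim that
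\begin{equation}
\cN\subseteq\cC_0\qquad\text{or}\qquad m-|\cN|\ge\kappa m.
\label{eq:dichotomy}
\end{equation}
Indeed, if $j\in\cN\setminus\cC_0$, then $|B_{0j}(\alpha-\alpha_0)|\ge C_b/2$, so $\kappa_B\|\alpha-\alpha_0\|\ge2\eta$. Apply \eqref{eq:ident} to an $m$-element subset of $\cS_0$ containing as many points of $\cN$ as possible. This gives $4\eta^2m\le\eta^2m+(M_\beta+M_B)^2(m-|\cN|)_+$, which proves the claim. Moreover, $\max_j\|B_j-B_{0j}\|\le\eta/2$ w.h.p., and then $\frac12\|x\|^2\ge\kappa\lambda\,\ind(H\not\subseteq\cN)$.

\paragraph{The evidence for one state.}
Let $\Lambda$ be the right side of \eqref{eq:master} with $\frac12\|x\|^2$ replaced by this last lower bound. Then $\Lambda=o_p(n)$ uniformly, because $s\ell+\lambda=o(n)$. By \eqref{eq:R0},
\[
\nu\log\frac{2B_y+R}{2B_y+R_0}\ge\nu\log\Bigl(1+\frac{\Lambda}{2B_y+R_0}\Bigr)=\frac{\theta\Lambda}{2\sigma_0^2}
\quad\text{for some }\theta\in[0.99,1.01].
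\]

For the determinant, pass to the true state by deleting $u$, adding $v$ without transfer, and switching the indicators in $J$. By Lemma~\ref{lem:det}, a deletion does not increase $D$, and an addition multiplies it by at most $Cn$. In a switch we have $C_5n\le a_j\le C_4n$, so the ratio \eqref{eq:switch} is of exact order $\lambda$. Hence
\[
D_0/D\le(Cn)^{|v|}C^{|J|}\lambda^{|H|-m}.
\]

The ratio of prior probabilities is at most $(2\rho_z)^{|u|}(C/\rho_z)^{|v|}C^{|J|}$. Combine these three bounds. A false inclusion contributes a factor of at most $2\rho_zp^{1.4}\le2p^{-1.1}$. An omission contributes at most $C\sqrt n\,\rho_z^{-1}e^{-5.9\ell}\le p^{-2}$. Thus
\begin{equation}
\frac{w_\alpha(\cS,\cC)}{w_0}\le e^{C\zeta}\,(2p^{-1.1})^{|u|}\,p^{-2|v|}\,\phi(H),
\qquad
\phi(H)=C^{|J|}\lambda^{(|H|-m)/2}e^{-\kappa\lambda\ind(H\not\subseteq\cN)}.
\label{eq:product}
\end{equation}

\paragraph{Summation.}
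We first sum $\phi(H)$ over $H\subseteq\cS_0$ with $H\ne\cC_0$. Proper subsets of $\cC_0$ contribute at most $(1+C/\sqrt\lambda)^m-1=O(s/\sqrt\lambda)$. Sets not contained in $\cN$ contribute at most $(C\sqrt\lambda)^se^{-\kappa\lambda}\le e^{-\kappa\lambda/2}$. If any other set exists, then $\cN\not\subseteq\cC_0$, and \eqref{eq:dichotomy} shows that the integer $k=m-|\cN|$ is at least $\kappa m>0$. The subsets of $\cN$ then contribute at most $2^mC^{2m}\lambda^{-k/2}\le(C/\sqrt\lambda)^k=O(1/\sqrt\lambda)$. Altogether,
\[
\sum_{H\ne\cC_0}\phi(H)\le Cs/\sqrt\lambda,\qquad\text{while}\quad\phi(\cC_0)\le1.
\]

A state is determined by $(u,\cC\cap u,v,H)$, and the true state corresponds to $(\varnothing,\varnothing,\varnothing,\cC_0)$. The sum of \eqref{eq:product} over the incorrect states is therefore at most
\[
e^{C\zeta}\Bigl\{(1+4p^{-1.1})^p\,(1+p^{-2})^s\,(1+Cs/\sqrt\lambda)-1\Bigr\}=O_p\bigl(p^{-1/10}+s/\sqrt\lambda\bigr).
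\]
This bound does not depend on $\alpha$, and the proposition follows. \qed

\subsection{Proofs of Theorems~\ref{thm:alpha}--\ref{thm:vb}}

Let $q_0$ be the prior conditioned on the true state. It is a product law, and $\mathcal L(q_0,\alpha)=\log w_\alpha(\cS_0,\cC_0)$. Write
\[
w^*=w_{\alpha^*}(\cS_0,\cC_0),\qquad Z=p(y\mid\alpha^*),\qquad d^*=\KL\{q^*\,\|\,\Prob_{\alpha^*}(\cdot\mid y)\}.
\]
Comparing $(q^*,\alpha^*)$ with $(q_0,\alpha_0)$ and $(q_0,\alpha^*)$ in \eqref{eq:elbo} gives
\[
w_0\vee w^*\ \le\ Ze^{-d^*}\ \le\ Z\ \le\ w^*+\delta_nw_0.
\]
It follows that
\begin{equation}
\frac{w^*}{Z}\ge1-\delta_n,\qquad e^{-d^*}\ge1-\delta_n,\qquad\frac{w^*}{w_0}\ge1-\delta_n.
\label{eq:final}
\end{equation}

The first inequality proves Theorem~\ref{thm:post}, since $w^*/Z$ is the posterior probability of the true state. The second gives $d^*=o_p(1)$. By Pinsker's inequality, $q^*$ assigns the true state probability at least $w^*/Z-\sqrt{d^*/2}=1-o_p(1)$. Each marginal error probability is at most the probability of an incorrect state, so Theorem~\ref{thm:vb} follows.

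For Theorem~\ref{thm:alpha}, let $R^*$ and $x^*$ refer to the true state at $\alpha^*$. The prior and the determinant do not depend on $\alpha$. Hence the third inequality in \eqref{eq:final} and \eqref{eq:R0} give, w.h.p.,
\[
R^*-R_0\le(2B_y+R_0)\{(1-\delta_n)^{-1/\nu}-1\}=o_p(1).
\]
Lemma~\ref{lem:residual} with $u=v=J=\varnothing$ yields $\|x^*\|=O_p(1)$. By \eqref{eq:ident} with $H=\cC_0$, and since $\max_j\|B_j-B_{0j}\|=o_p(1)$,
\[
\{\kappa_B-o_p(1)\}\sqrt m\,\|\alpha^*-\alpha_0\|\le\|B_{\cC_0}(\alpha^*-\alpha_0)\|\le C\lambda^{-1/2}\|x^*-x_0\|=O_p(\lambda^{-1/2}).
\]
As $\lambda\asymp n_s/\log p$, this is the stated rate. \qed

\end{document}
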